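# Simple Comb Inequalities Force Cycles of Polynomial Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fleischer, Letchford, and Lodi call a graph *S-Hamiltonian* if the degree equations, subtour elimination constraints, and simple domino parity inequalities of the traveling salesman problem have a nonnegative solution on its edges. They ask what structure such graphs must have. We prove that every S-Hamiltonian graph on $n$ vertices has a cycle of length at least $n^c$, where $c>0$ is an absolute constant. More strongly, among any $k$ vertices there are at least $k^c$ on a common cycle. Beyond the subtour relaxation, the proof uses only the Chvátal comb inequalities with three teeth, so it also covers Chvátal's weakly Hamiltonian graphs. Its main step is to construct a spanning subgraph of bounded degree in which any three vertices lie on a cycle. In contrast, the subtour relaxation together with all combs whose teeth have bounded size can be feasible when every cycle has length $O(\log n)$. We also show that $c$ cannot exceed $\log_3 2$.

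*Key words:* traveling salesman problem; comb inequalities; weakly Hamiltonian graphs; circumference

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n\ge3$ vertices. For $S\subset V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. For $x\in\mathbb R^E$ and disjoint vertex sets $S,T$, let $x(S:T)$ be the total weight of the edges between $S$ and $T$. The incidence vector of a Hamiltonian cycle satisfies the *subtour relaxation*

$$x(\delta(\{v\}))=2\quad(v\in V),\tag{1}$$
$$x(\delta(S))\ge2\quad(\emptyset\ne S\subsetneq V),\tag{2}$$
$$x\ge0.\tag{3}$$

A *comb* consists of a handle $A\subset V$ and an odd number $t\ge3$ of disjoint teeth $T_1,\dots,T_t$, each meeting both $A$ and $V\setminus A$. Hamiltonian cycles also satisfy the *comb inequality*

$$x(\delta(A))+\sum_{j=1}^t x(\delta(T_j))\ge3t+1.\tag{4}$$

In a *Chvátal comb*, each tooth has exactly one vertex in the handle.

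Separating general comb inequalities is NP-hard (Finet and Drouin-Touchette [9]). However, Fleischer et al. [10] gave a polynomial-time separation algorithm, for points satisfying (1)–(3), for the *simple domino parity* (DP) inequalities. This class contains the simple comb inequalities, and in particular those of Chvátal. They write $\mathrm S(G)$ for the polytope defined by (1)–(3) and the simple DP inequalities, and call $G$ *S-Hamiltonian* if $\mathrm S(G)\neq\emptyset$. By the ellipsoid method, this necessary condition for Hamiltonicity can be tested in polynomial time. In their §6 they ask for structural properties of the graphs that pass the test.

The first thing one would like to know is whether such a graph has a long cycle. Call a graph *$k$-cyclable* if any $k$ of its vertices lie on a cycle. The closest earlier results are these.

- Chvátal [6] studied *weakly Hamiltonian* graphs, for which the subtour relaxation with his comb inequalities is feasible. He proved that they are 1-tough, have a 2-factor, and are 3-cyclable.
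- Jackson and Wormald [13] proved that 3-connected graphs of bounded degree have cycles of polynomial length. The exponent depends on the degree bound.
- Karger et al. [14] found paths of logarithmic length in weakly Hamiltonian graphs, and describe this as best possible. A logarithmic bound is indeed best possible if only 1-toughness is assumed (Broersma et al. [5]). We will see that it is not best possible for Chvátal's class.
- Feder and Motwani [8] found cycles of polynomial length in 3-cyclable graphs of bounded degree. They used this to find cycles of length $n^{\Omega(1/\log\log n)}$ in Hamiltonian graphs in polynomial time.

We obtain a polynomial bound with no assumption on degrees, and from a small part of the system defining $\mathrm S(G)$.

**Definition 1.1.** For $0<\varepsilon\le1$, let $\mathrm W_\varepsilon(G)$ be the set of vectors satisfying (1)–(3) for which the left-hand side of (4) is at least $9+\varepsilon$ for every Chvátal comb with three teeth.

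Thus $\mathrm S(G)\subseteq \mathrm W_1(G)$, and $\mathrm W_1(G)$ is nonempty for every weakly Hamiltonian graph. With $\varepsilon=0$ the extra constraints would follow from (1)–(3); see Equation (6) below.

**Theorem 1.1.** *For every $\varepsilon\in(0,1]$ there is a constant $p\geq1$ with the following property. If $\mathrm W_\varepsilon(G)\ne\emptyset$, then for every $w:V\to\mathbb R_+$ the graph $G$ has a cycle $C$ with*
$$\sum_{v\in V(C)}w(v)\ \ge\ \Big(\sum_{v\in V}w(v)^p\Big)^{1/p}.$$
*In particular, there is an absolute constant $c>0$ such that, in an S-Hamiltonian or weakly Hamiltonian graph, any $k$ vertices include at least $k^c$ on a common cycle.*

The proof rests on a structure theorem that strengthens Chvátal's result on 3-cyclability.

**Theorem 1.2.** *For every $\varepsilon\in(0,1]$ there is a constant $D$ such that every graph $G$ with $\mathrm W_\varepsilon(G)\neq\emptyset$ has a 3-cyclable spanning subgraph of maximum degree at most $D$. For fixed $\varepsilon$, such a subgraph can be found in polynomial time from a rational point of $\mathrm W_\varepsilon(G)$.*

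Combs with large teeth cannot be omitted, and the exponent $c$ cannot be close to one.

**Theorem 1.3.**

(a) *For every $q\ge2$ there are arbitrarily large graphs with no cycle longer than $22q\log_2n$, on which (1)–(3) has a solution satisfying every comb inequality whose teeth have at most $q$ vertices each.*

(b) *There are arbitrarily large cubic S-Hamiltonian graphs that are not 4-cyclable and whose cycles all have length $O(n^{\log_32})$.*

Fleischer et al. [10] observe that the simple DP inequalities do not remove the familiar ratio of $3/4$ between the subtour bound and the optimum. For cycle length, on the other hand, Theorems 1.1 and 1.3(a) show that they make an exponential difference.

The plan of reducing degrees while retaining 3-cyclability comes from Feder and Motwani [8]. Our rounding uses the iterative relaxation method of Lau et al. [15], which Fukunaga et al. [11] and Ene and Vakilian [7] developed for vertex connectivity. Here, however, the graph need not be 3-connected. We have to destroy exactly those 2-vertex cuts that $x$ crosses substantially, and these cuts may cross one another.

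In §2 we relate combs to the obstructions to 3-cyclability. Section 3 contains a rounding theorem for intervals, which deals with the crossing cuts. Theorems 1.2, 1.1, and 1.3 are proved in §§4, 5, and 6, respectively, and §7 lists some open questions.

## 2. Combs and the obstructions to 3-cyclability

Until the end of §4, fix $x\in \mathrm W_\varepsilon(G)$. If $V$ is partitioned into nonempty sets $K$, $R$, and $\{v\}$, then (1) and (2) give

$$x(K:R)=\tfrac12\big(x(\delta(K))+x(\delta(R))-2\big)\ge1.\tag{5}$$

Consider a Chvátal comb with three teeth $T_j=K_j\cup\{a_j\}$, where $K_j=T_j\setminus A$. By (1), the left-hand side of (4) equals

$$6+\sum_{j=1}^3x(K_j:V\setminus T_j)+\Big[x(\delta(A))-\sum_{j=1}^3x(a_j:K_j)\Big].\tag{6}$$

The bracket is nonnegative, so (5) shows that this expression is always at least 9.

**Definition 2.1.** Let $H$ be a spanning subgraph of $G$. For $K\subset V$, let $N(K)$ be the set of vertices outside $K$ with an $H$-neighbor in $K$. An edge of $G$ between $K$ and $V\setminus(K\cup N(K))$ is a *leak edge* of $K$. The total $x$-weight of these edges is the *leak* of $K$. We call $K$ a *side* of $H$ if $|N(K)|=2$ and $K\cup N(K)\ne V$.

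We use the decomposition of a 2-connected simple graph $H$ into triconnected components (Tutte [19], Hopcroft and Tarjan [12]). It is a tree whose nodes are multigraphs on subsets of $V$, called *skeletons*. Each skeleton is a cycle, a bond (two vertices joined by at least three edges), or a simple 3-connected graph. Adjacent skeletons share a *virtual edge*. Gluing the skeletons along the virtual edges and then deleting these edges gives $H$.

For a virtual edge $e=ab$ of a skeleton $\Sigma$, let $K(\Sigma,e)$ be the set of vertices other than $a,b$ that occur in skeletons beyond $e$. Call $e$ *full* in $\Sigma$ if this set is nonempty. The following facts are standard.

- **(T1)** The skeletons containing a vertex $v$ form a subtree. At most $\deg_H(v)$ of them are 3-connected, and $v$ has degree at most $\deg_H(v)$ in each.
- **(T2)** The sets $K(\Sigma,e)$ partition $V\setminus V(\Sigma)$. If $e=ab$ is full, then $N(K(\Sigma,e))=\{a,b\}$. The part of $H$ beyond any virtual edge $e=ab$ contains an $a$–$b$ path, and it contains one through any prescribed vertex of $K(\Sigma,e)$.
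- **(T3)** A side that induces a connected subgraph has one of two forms. It is a set $K(\Sigma,e)$, or it consists of the inner vertices of a path $Q$ with at least two edges in a cycle skeleton $\Sigma$, together with the sets $K(\Sigma,e)$ for the virtual edges $e$ of $Q$.

By (T2), a cycle of $\Sigma$ *lifts* to a cycle of $H$, and we may prescribe one vertex beyond each full edge that it uses.

We also need the following fact.

**Proposition 2.1** (Lovász [17, Problem 6.67]). *Three edges of a simple 3-connected graph lie on a cycle unless all three share a vertex or they form an edge cut.*

The cited result concerns independent edges. If exactly two of the edges meet at a vertex $y$, delete $y$. In the remaining 2-connected graph, their other ends are joined by a path through the third edge.

Note that in a 3-connected graph two edges belong to at most one 3-edge cut. Otherwise the symmetric difference of two such cuts would be a 2-edge cut.

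**Definition 2.2.** A *barrier* is a set of three full edges $e_i=a_ib_i$ of a 3-connected skeleton $\Sigma$ that do not all share a vertex and form an edge cut $\delta_\Sigma(X)$. Take $a_1,a_2,a_3\in X$. Let $A$ be the union of $X$ and the sets $K(\Sigma,e)$ for which both ends of $e$ lie in $X$. Define $B$ in the same way from $V(\Sigma)\setminus X$. An edge of $G$ *crosses* the barrier if it joins $A$ to $B$ and is not one of the pairs $a_ib_i$.

The edges of a barrier are independent. Indeed, if $a_1=a_2\ne a_3$, then $\{a_1,b_3\}$ would separate $\Sigma$. The next lemma is a form of the theorem of Watkins and Mesner [20].

**Lemma 2.1.** *Suppose that $H$ is 2-connected and no cycle of $H$ contains $y_1,y_2,y_3$. Then some skeleton $\Sigma$ has distinct full edges $e_i$ with $y_i\in K(\Sigma,e_i)$, which either all share a vertex or form a barrier. In the second case, adding to $H$ any edge that crosses the barrier creates a cycle through $y_1,y_2,y_3$.*

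*Proof.* Choose a skeleton containing each $y_i$, and let $\Sigma$ be the median of these three nodes of the tree. Each $y_i$ is a vertex of $\Sigma$ or lies in a set $K(\Sigma,e_i)$, and the edges $e_i$ that arise are distinct. No cycle of $\Sigma$ contains these three vertices or edges, since it would lift to $H$. So $\Sigma$ is not a cycle. If it is a bond, all three must be edges, and they share a vertex.

Let $\Sigma$ be 3-connected, and suppose that $y_3\in V(\Sigma)$. Represent $y_1$ and $y_2$ by edges $e$ and $f$, taking an incident edge for a vertex of $\Sigma$. Any two edges lie on a cycle, so $y_3$ is not an end of $e$ or $f$, and $e\neq f$. At most one edge at $y_3$ has a vertex common to both $e$ and $f$, and at most one forms a cut with them. A third edge at $y_3$ then contradicts Proposition 2.1. Hence all three $y_i$ lie outside $\Sigma$, and Proposition 2.1 gives the first assertion.

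Let $uv$ cross the barrier. If $u\notin V(\Sigma)$, subdivide by $u$ the virtual edge beyond which it lies. Treat $v$ likewise, and add $uv$. This operation joins two nonadjacent vertices, or a vertex to the middle of an edge not containing it, or the middles of two distinct edges. Each of these preserves 3-connectivity. Both shores of a minimum cut are connected, so $e_1,e_2,e_3$ no longer form a cut. By Proposition 2.1 they lie on a cycle, which lifts to $H+uv$ by (T2). $\square$

The following lemma is the only place where the proof of Theorem 1.2 uses combs.

**Lemma 2.2.** *Let $H$ be a 2-connected spanning subgraph of $G$ in which every side has leak at most $\eta<1/3$. Then no three full edges of a skeleton share a vertex, and the edges crossing any barrier have total weight at least $\varepsilon-15\eta$.*

*Proof.* Let $K$ be a side with $N(K)=\{a,b\}$. Equation (5) with $v=b$ gives $x(a:K)\ge1-\eta$. The same holds for the opposite side $V\setminus(K\cup\{a,b\})$. The degree equation at $a$ therefore gives

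$$1-\eta\le x(a:K)\le1+\eta,\qquad x(a:b)\le2\eta.\tag{7}$$

Three full edges at $a$ would give three disjoint sides, whence $x(\delta(\{a\}))\ge3(1-\eta)>2$. This is impossible.

Given a barrier, put $K_j=K(\Sigma,e_j)$, and take the comb with handle $A$ and teeth $T_j=K_j\cup\{a_j\}$. By (7), we have $x(K_j:V\setminus T_j)\le1+2\eta$. The bracket in (6) is at most $x(A:B)+3\eta$. Hence
$$9+\varepsilon\le9+9\eta+x(A:B).$$
By (7), the three pairs $a_ib_i$ account for at most $6\eta$ of $x(A:B)$. $\square$

## 3. Covering intervals with bounded degree

In this section, digraphs have no loops but may have parallel arcs. For nonnegative arc weights $z$, let $d_z(u)$ be the total weight of the arcs with head or tail $u$. The set of arcs entering $S$ is denoted by $\delta^-(S)$. We begin with laminar families, using the method of Lau et al. [15].

**Lemma 3.1.** *Let $\mathcal L$ be a laminar family with $z(\delta^-(S))\ge1$ for all $S\in\mathcal L$. There is a set $F$ of arcs that contains an arc entering each $S\in\mathcal L$ and has at most $3d_z(u)+5$ arcs incident with each vertex $u$.*

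*Proof.* Initially $F$ is empty and every vertex is *active*. At each step, take an extreme point $y$ of the system
$$y\ge0,\qquad y(\delta^-(S))\ge1\quad(S\in\mathcal L),\qquad d_y(u)\le d_z(u)-\tfrac13\deg_F(u)\quad(u\text{ active})$$
on the remaining arcs. Then do one of the following.

- Delete an arc with $y_e=0$.
- Move an arc with $y_e\ge1/3$ to $F$, and remove from $\mathcal L$ the sets that it enters.
- Deactivate an active vertex with at most five remaining arcs.

Each operation preserves feasibility. When $\mathcal L$ becomes empty, $F$ has the required properties.

Suppose that $\mathcal L\ne\emptyset$ and no operation applies, and let $m>0$ be the number of remaining arcs. Then $y$ is determined by $m$ linearly independent tight constraints, belonging to a family $\mathcal L'\subseteq\mathcal L$ and a set $U'$ of active vertices. Let every arc give one token to each of its ends. A vertex of $U'$ receives at least six tokens, so $|U'|\le m/3$ and $\mathcal L'\ne\emptyset$.

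Each vertex of $U'$ keeps two tokens. Every other token goes to the smallest member of $\mathcal L'$ containing its vertex, if there is one. A set that receives tokens from a vertex of $U'$ gets at least four. Every minimal member of $\mathcal L'$ also gets at least four, since at least four arcs enter it.

Next let $S\in\mathcal L'$ have exactly one child $S'$. The sets $\delta^-(S)$ and $\delta^-(S')$ are different and both have $y$-weight one. Thus each contains an arc missing from the other. Both arcs have an end in $S\setminus S'$, so $S$ gets at least two tokens.

There are fewer sets with several children than there are minimal sets. The number of tokens therefore exceeds $2|\mathcal L'|+2|U'|=2m$, a contradiction. $\square$

We now extend this to the family of all intervals of a linear order, which is far from laminar. The proof reduces it to three laminar families. Its sweep resembles the one used by Asinowski et al. [2] to color points with respect to bottomless rectangles.

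**Theorem 3.1.** *Suppose that the vertices are linearly ordered and every arc points to the right. There is a set $F$ of arcs, with at most $24d_z(u)+15$ incident with each vertex $u$, that contains an arc entering every interval $I$ with $z(\delta^-(I))\ge5$.*

*Proof.* Assume first that the arcs with any given head have total weight at most one. Number the vertices $1,\dots,N$. For an interval $J\subseteq[a,N]$, let $f_aJ$ be the weight of the arcs with head in $J$ and tail smaller than $a$. For fixed $J$, this quantity is nondecreasing in $a$. Also, $f_a[a,b]=z(\delta^-([a,b]))$.

At times $a=1,\dots,N$, we place permanent *marks* on vertices, maintaining the condition

$$f_a(m,m']\ge1\quad\text{whenever $m<m'$ are consecutive marks with $m\ge a$.}\tag{8}$$

Increasing $a$ preserves (8). At time $a$, add marks in $[a,N]$ one at a time, for as long as (8) permits. Give each new mark one of three colors, different from the colors of the nearest marks on its left and right. Consecutive marks then have different colors at all times.

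After this has been done at time $a$, let $m_1$ be the first mark in $[a,N]$, and let $m_2$ be the second if there is one. Maximality has the following consequences.

- The mark $m_1$ exists and $f_a[a,m_1]<2$. Otherwise we could mark $a$.
- If $m_2$ does not exist, then $f_a(m_1,N]<1$. Otherwise we could mark $N$.
- If $m_2$ exists, then $f_a(m_1,m_2]<3$. Otherwise we could mark the least $j$ with $f_a(m_1,j]\ge1$, since this $j$ satisfies $f_a(m_1,j]<2$.

When $m_2$ exists, put $r(a)=m_2$ and $J_a=[a,r(a)]$, and give $J_a$ the color of $r(a)$. By (8), $z(\delta^-(J_a))\ge1$. If $f_a[a,b]\ge5$, then the three observations show that $J_a$ exists and lies in $[a,b]$. Every arc entering $J_a$ then enters $[a,b]$.

The intervals $J_a$ of one color form a laminar family. To see this, suppose that $a<a'\le r(a)<r(a')$. At time $a'$, the mark $r(a)$ must be the first in $[a',N]$, because $r(a')$ is the second. These marks are consecutive, so their colors differ. Applying Lemma 3.1 to each color gives a suitable $F$ with degrees at most $9d_z(u)+15$.

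In general, replace $u$ by $\lfloor d_z(u)\rfloor+1$ consecutive copies. Distribute the entering weight among them so that each receives at most one, splitting arcs into parallel arcs where necessary. Attach the leaving arcs to any copy. The original intervals keep their entering arcs. Summing the degree bound over the copies gives $24d_z(u)+15$. $\square$

To destroy a vertex cut, we need edges that avoid the cut vertices. The next definition allows us to arrange this.

**Definition 3.1.** Given a spanning subgraph $H$ and a linear order on $V$, an interval $K$ is *anchored* if every vertex of $N(K)$ preceding $K$ is adjacent in $H$ to the first vertex of $K$, and every vertex of $N(K)$ following $K$ is adjacent in $H$ to the last.

**Lemma 3.2.** *Let $H$ have maximum degree $\Delta\geq1$, let $0<\eta\le1$, and fix a linear order on $V$. There is a set $F\subseteq E$ of maximum degree $O(\Delta^2/\eta)$ that contains a leak edge of every anchored interval with leak at least $\eta$.*

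*Proof.* For each edge $vu$ of $G$ with $v<u$, let $\tau$ be the last vertex, not later than $u$, that equals $v$ or is an $H$-neighbor of $v$. If $\tau<u$, create an arc from $\tau$ to $u$ of weight $10x_{vu}/\eta$.

Let $K$ be an anchored interval containing $u$. If $v\in K$, then $\tau\in K$. If $v\in N(K)$, then $v$ is adjacent to the first vertex of $K$, so again $\tau\in K$. Otherwise $\tau$ precedes $K$. Hence the arcs entering $K$ correspond exactly to the leak edges of $K$ that come from the left.

Theorem 3.1 now supplies a leak edge for every anchored interval whose leak from the left is at least $\eta/2$. Each vertex is the tail of arcs belonging to at most $\Delta+1$ vertices $v$. So $d_z\le20(\Delta+2)/\eta$ everywhere, by (1). Conversely, the arc of an edge incident with $v$ has an end at $v$ or at an $H$-neighbor of $v$. The selected edges therefore have maximum degree $O(\Delta^2/\eta)$. Repeat the construction with the order reversed. $\square$

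## 4. Construction of the subgraph

The construction has three stages. We obtain 2-connectivity, then remove the sides with large leak, and finally cross all barriers.

### 4.1. Obtaining 2-connectivity

**Lemma 4.1.** *The graph $G$ has a 2-connected spanning subgraph whose maximum degree is at most an absolute constant $\Delta_1$.*

*Proof.* The vector $(1-1/n)x$ lies in the spanning tree polytope and has degree less than two at each vertex. Singh and Lau [18] show that a point of this polytope satisfying integer degree bounds can be rounded, in polynomial time, to a spanning tree exceeding each bound by at most one. So $G$ has a spanning tree $T$ of maximum degree at most three.

Root $T$ at a leaf, and order $V$ by depth-first preorder. Let $v$ be a vertex that is not a leaf. The subtree of each child of $v$ is an anchored interval with neighborhood $\{v\}$, and so is the union of these subtrees. By (5), each has leak at least one.

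Add the edges given by Lemma 3.2 with $\eta=1$. The forest $T-v$ has at most three components, and each is now joined to another. Thus deleting $v$ leaves the new graph connected. $\square$

### 4.2. Removing the sides with large leak

**Lemma 4.2.** *Every 2-connected simple graph $H$ has an edge $st$ and a vertex order in which every connected side avoiding $s$ and $t$ is an anchored interval.*

*Proof.* Root the decomposition tree at a leaf, or at its only node. This skeleton is not a bond and contains an edge $st$ of $H$. Call $st$ its *reference edge*. In every other skeleton, the reference edge is the virtual edge shared with its parent.

A 2-connected graph with an edge $ab$ has a vertex order from $a$ to $b$ in which every other vertex has an earlier and a later neighbor (Lempel et al. [16]). Order the root skeleton in this way from $s$ to $t$. Insert each virtual edge somewhere between its two ends. Then replace it by the vertices beyond it, ordered recursively with its earlier end as the starting vertex. For a bond, the recursive step simply lists the other virtual edges between the two vertices. By (T2), every vertex except $s$ and $t$ has an earlier and a later neighbor in $H$.

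If $e$ is the reference edge of a nonroot skeleton $\Sigma$, then $K(\Sigma,e)$ contains $s$ or $t$. Otherwise, by (T1), the root would have a virtual edge parallel to $st$. Hence a connected side $K$ avoiding $s$ and $t$ has a description in (T3) that uses no reference edge. By construction, it is an interval.

The first vertex of $K$ has an earlier neighbor and the last has a later neighbor. These are the two vertices of $N(K)$, so $K$ is anchored. $\square$

**Lemma 4.3.** *For every $\eta\in(0,1]$, the graph $G$ has a 2-connected spanning subgraph, with maximum degree bounded in terms of $\eta$, in which every side has leak at most $\eta$.*

*Proof.* Start from Lemma 4.1 and perform $\Delta_1$ rounds. In each round, order the current graph by Lemma 4.2 and add the edges given by Lemma 3.2 with threshold $\eta/\Delta_1$. The final maximum degree is bounded in terms of $\eta$.

Let $K$ be a side of the final graph, with $N(K)=\{a,b\}$. Deleting $a$ and $b$ from the initial graph leaves at most $\Delta_1$ components, since each contains a neighbor of $a$. So there is a round in which the number of components after deleting $a$ and $b$ does not decrease.

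Consider these components at the start of that round. There are at least two, so each is a side. At most one meets that round's edge $st$. Every other component has leak less than $\eta/\Delta_1$, since it was not joined to another one. Either $K$ or $V\setminus(K\cup\{a,b\})$ is a union of such components. The weight between these two sets is therefore at most $\eta$. $\square$

### 4.3. Proof of Theorem 1.2

Take $H$ from Lemma 4.3 with $\eta=\varepsilon^2/200$, and let $\Delta$ be its maximum degree. By Lemmas 2.1 and 2.2, it suffices to find an edge set of bounded degree that contains an edge crossing every barrier of $H$.

Root the decomposition tree. For a nonroot skeleton $\Sigma$, let $V_\Sigma$ be the set of vertices in $\Sigma$ and its descendants, except for the two ends of its parent edge. Put $\kappa=70/\varepsilon$. We process the skeletons from the root downward, selecting edges at the 3-connected ones, and maintain the following property.

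> $(*)$ At most $\kappa$ edges selected at proper ancestors of $\Sigma$ have an end in $V_\Sigma$, and none has both ends there.

*Available edges.* Let $\Sigma$ be 3-connected. Call a full edge $e$ of $\Sigma$ *closed* if it is the parent edge, or if $K(\Sigma,e)$ contains an end of an edge selected at a proper ancestor. By $(*)$, at most $\kappa+1$ edges are closed. Call an edge of $G$ *available* if it crosses some barrier of $\Sigma$, has no end beyond a closed edge, and does not join two adjacent vertices of $\Sigma$.

For $y\in V(\Sigma)$ put $\pi(y)=\{y\}$. For $y\in K(\Sigma,e)$, let $\pi(y)$ be the set of ends of $e$. An edge $uv$ crossing a barrier has $\pi(u)\cap\pi(v)=\emptyset$. So if it has an end in $K(\Sigma,e)$, it is a leak edge of that side. It also cannot join two adjacent vertices of $\Sigma$. By Lemma 2.2, the available edges crossing any given barrier have weight at least
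$$\varepsilon-15\eta-(\kappa+1)\eta\ \ge\ \varepsilon/2.$$

*A laminar covering problem.* Barriers are minimum edge cuts of $\Sigma$ of odd size, and such cuts do not cross. Their shores $X$ avoiding a fixed vertex of $\Sigma$ therefore form a laminar family. Build a digraph whose nodes are the vertices and the full edges of $\Sigma$. Extend each shore $X$ to a set $\widehat X$ by including the full edges with both ends in $X$. The extended family is still laminar.

For each orientation $(v,u)$ of an available edge, define an arc of weight $2x_{uv}/\varepsilon$ as follows.

- Its head is $u$ if $u\in V(\Sigma)$, and is the node $e$ if $u\in K(\Sigma,e)$.
- The shores containing $\pi(u)$ form a chain. Its tail is a vertex of $\pi(v)$ lying in the smallest of these shores that meets $\pi(v)$. If none meets $\pi(v)$, take any vertex of $\pi(v)$.

This arc enters $\widehat X$ exactly when $\pi(u)\subseteq X$ and $\pi(v)\cap X=\emptyset$. Thus the arcs entering $\widehat X$ correspond to the available edges crossing its barrier, and they have weight at least one. Apply Lemma 3.1, and select the corresponding edges of $G$.

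*Degree bounds.* At a node $y\in V(\Sigma)$, the edges of $G$ incident with $y$ contribute at most $8/\varepsilon$ to $d_z(y)$. At most two full edges contain $y$, by Lemma 2.2, and each contributes at most $2\eta/\varepsilon$ through tails. Thus $d_z(y)\le9/\varepsilon$, and at most $32/\varepsilon$ selected arcs meet $y$.

At a node $e$ we have $d_z(e)\le2\eta/\varepsilon$, so at most six selected arcs meet $e$. A selected edge with an end in $K(\Sigma,e)$ comes from an arc meeting the node $e$ or one of the two ends of $e$. There are at most $6+64/\varepsilon\le\kappa$ such edges.

This proves $(*)$ for the children of $\Sigma$. A child beyond a closed edge receives no new edges, and any other child had none before and receives at most $\kappa$. At cycles and bonds nothing is selected, and $(*)$ passes to the children directly.

Finally, fix $y\in V$, and let $\Sigma_y$ be the highest skeleton containing it. No selected edge has an end beyond the parent edge of the skeleton where it was selected. Hence an edge at $y$ is selected either at a skeleton containing $y$ or at a proper ancestor of $\Sigma_y$. By (T1) and $(*)$, there are at most $32\Delta/\varepsilon+\kappa$ such edges.

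Adding all selected edges to $H$ gives the required subgraph. The construction uses polynomially many graph decompositions and linear programs of polynomial size, so it takes polynomial time. $\square$

## 5. Long cycles

We need the following case of the main result of Feder and Motwani [8].

**Proposition 5.1.** *For every $d$ there is a $\beta>0$ such that every 3-cyclable graph with $N$ vertices and maximum degree at most $d$ has a cycle of length $\Omega(N^\beta)$. Such a cycle can be found in polynomial time.*

Together with Theorem 1.2, this already gives cycles of polynomial length. To handle prescribed vertices and weights, we first amplify it by recursive substitution, a device going back to Bondy and Simonovits [4]. An *element* of a graph will mean a vertex or an edge.

**Lemma 5.1.** *For every $D$ there are $\alpha,\gamma>0$ such that, among any $m$ elements of a simple 3-connected graph of maximum degree at most $D$, at least $\alpha m^\gamma$ lie on one cycle.*

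*Proof.* Call the graph $\Sigma$. Replace each of the given vertices by an incident edge. Among the resulting edges, greedily choose a matching of size at least $m/(6D)$. Let $M$ be a maximal subset of this matching containing no 3-edge cut, and write $|M|=k+1$. Two edges lie in at most one 3-edge cut, so $(k+1)^2\ge m/(6D)$. By taking $\alpha$ small, we may assume that $k\ge2$.

Let $h\ge2$ be the largest number of edges of $M$ on a cycle. Such a cycle contains at least $h$ of the given elements, so it suffices to bound $h$ from below.

Designate one edge of $M$ as a parent edge. Glue copies of $\Sigma$ into a complete $k$-ary tree of depth $j$, attaching children along the other $k$ edges of $M$ and deleting the glued edges. The resulting graph has at least $k^j$ vertices and maximum degree at most $2D$. Its skeletons are the copies of $\Sigma$. Their full edges belong to $M$, so the graph is 3-cyclable by Lemma 2.1.

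A cycle of this graph induces cycles in the copies belonging to a subtree, and each node of that subtree has at most $h$ children. Its length is therefore at most $|V(\Sigma)|h^{j+1}$. Apply Proposition 5.1 with $d=2D$ and let $j\to\infty$. This gives $h\ge k^\beta$. $\square$

**Proof of Theorem 1.1.** Let $H$ be the subgraph given by Theorem 1.2, and take $\alpha,\gamma$ from Lemma 5.1. Choose $p>1$ so large that

$$\sum_{j\ge2}\min\Big\{\frac12,\frac{2}{\alpha j^\gamma}\Big\}^{p-1}\le1.\tag{9}$$

Root the decomposition of $H$ as in Lemma 4.2, so that the parent edge of every nonroot skeleton is full in that skeleton. Define $V_\Sigma$ as in §4.3, with $V_\Sigma=V$ at the root.

We define numbers $\mu(\Sigma)$ from the leaves upward. Give each vertex of $\Sigma$ in $V_\Sigma$ its weight $w$. Give the virtual edge leading to a child $\Sigma'$ the weight $\mu(\Sigma')$. All other elements have weight zero. Let $\mu(\Sigma)$ be the maximum weight of a cycle of $\Sigma$ through its parent edge, or of any cycle if $\Sigma$ is the root. By lifting, $H$ has a cycle whose $w$-weight is the value of $\mu$ at the root. We will show by induction that
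$$\sum_{v\in V_\Sigma}w(v)^p\le\mu(\Sigma)^p.$$

Let $u_1\ge u_2\ge\cdots$ be the positive weights of elements of $\Sigma$, and write $\mu=\mu(\Sigma)$. It suffices to prove that $\sum_j u_j^p\le\mu^p$. This is immediate if $\Sigma$ is a cycle or at most one weight is positive.

Otherwise we claim that $u_1+u_2\le\mu$. At the root this follows from 2-connectivity. Elsewhere, represent each of the two heaviest elements by a vertex of $H$, namely the element itself or a vertex beyond it. Choose a third vertex beyond the parent edge. A cycle of $H$ through these three vertices induces a cycle of $\Sigma$ through both elements and the parent edge. This proves the claim, and also shows that $\Sigma$ is not a bond.

So $\Sigma$ is 3-connected. By Lemma 5.1, some cycle $Q$ contains at least $\alpha j^\gamma$ of the $j$ heaviest elements. If there is a parent edge and $Q$ misses it, join its ends to $Q$ by two disjoint paths and keep the better of the two resulting arcs of $Q$. Thus $\mu\ge\frac12\alpha j^\gamma u_j$. Also $u_j\le u_2\le\mu/2$ for $j\ge2$. By (9),
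$$\sum_ju_j^p\le u_1\mu^{p-1}+u_2\sum_{j\ge2}u_j^{p-1}\le(u_1+u_2)\mu^{p-1}\le\mu^p.$$

For the last assertion of the theorem, take $\varepsilon=1$ and $c=1/p$, and let $w$ be the indicator of the $k$ given vertices. $\square$

We record two consequences. The first follows from the separation algorithm of [10], Theorem 1.2, and Proposition 5.1.

**Corollary 5.1.** *Given a graph $G$, one can in polynomial time either establish that $\mathrm S(G)=\emptyset$ or find a cycle of length $n^{\Omega(1)}$.*

In the second, the point is that the exponent does not depend on the degree.

**Corollary 5.2.** *For every $r\ge3$, every $r$-regular $r$-connected graph on $n$ vertices has a cycle of length at least $n^c$, with $c$ as in Theorem 1.1. This includes the graph of every simple polytope of dimension at least three.*

*Proof.* The constant vector $x=2/r$ satisfies (1)–(3). Deleting a vertex leaves an $(r-1)$-edge-connected graph. So each term $x(K_j:V\setminus T_j)$ in (6) is at least $2(r-1)/r\ge4/3$, and $x\in \mathrm W_1(G)$. The graph of a simple $r$-polytope is $r$-regular, and it is $r$-connected by Balinski [3]. $\square$

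## 6. Graphs with short cycles

**Proof of Theorem 1.3(a).** Take two complete binary trees of depth $h\ge1$ and identify corresponding leaves. The resulting graph $\Gamma_h$ is 2-edge-connected, and its degrees are two or three. It consists of two copies of $\Gamma_{h-1}$ joined in parallel between the roots. By induction, every path between the roots has length $2h$, and every cycle has length at most $4h$.

Put $m=4q$. To form $G$, replace each vertex $v$ of $\Gamma_h$ by a clique $Q_v$ of order $m$. Replace each edge $uv$ by a *link vertex* adjacent to all of $Q_u\cup Q_v$. Give weight $1/m$ to the edges at link vertices. If $v$ has degree $d$, give weight $(2-d/m)/(m-1)$ to each edge inside $Q_v$. The degree equations hold.

A cut that splits $Q_v$ has weight at least $2-d/m$ inside $Q_v$. It also has weight at least $1/m$ at each of the $d$ adjacent link vertices. A cut that splits no clique corresponds to a cut in a subdivision of $\Gamma_h$ with unit weights. Thus (2) holds.

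Every edge has weight at most $2/(m-1)$. So if $2\le|T|\le q$, then
$$x(\delta(T))\ge2|T|\Big(1-\frac{|T|-1}{m-1}\Big)\ge3.$$
This implies (4) whenever all teeth have at most $q$ vertices.

A cycle of $G$ passes between $Q_v$ and other cliques an even number of times. There are at most three links at $Q_v$, so this number is zero or two. Hence the cycle meets only one clique or follows a cycle of $\Gamma_h$. Its length is at most $4h(m+3)\le22q\log_2n$. $\square$

For part (b), we first show that simple DP inequalities have little strength in cubic graphs.

**Lemma 6.1.** *Let $G$ be cubic. If $x$ satisfies (1)–(3) and is a convex combination of 2-factors, then $x\in\mathrm S(G)$.*

*Proof.* The simple DP inequalities are the $\{0,\frac12\}$-cuts derived from the degree equations, nonnegativity, and the tooth inequalities
$$2x(E(S))+x(i:S)\le2|S|-1,$$
where $i\notin S$ and $E(S)$ is the set of edges inside $S$. Such a cut is violated exactly when the slacks of the inequalities used sum to less than one [10, Proposition 2.1].

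Replacing $S$ by $V\setminus(S\cup\{i\})$ changes a tooth inequality only by an integer combination of degree equations [10, Lemma 3.4]. So we may assume that at most one edge joins $i$ to $S$. The slack of the tooth is
$$x(\delta(S))-x(i:S)-1\ge1-x(i:S).$$

A tooth used in a violated cut therefore has exactly one such edge $e$. The bound $x_e\le1$ has the same parities as the tooth inequality and no larger slack. Replace every tooth by its bound, cancelling repeated bounds in pairs. This gives a violated $\{0,\frac12\}$-cut derived from (1) and $0\le x\le1$. But every such cut is valid for 2-factors, a contradiction. $\square$

**Proof of Theorem 1.3(b).** We use the Wagner graph, which consists of an 8-cycle, called the rim, and its four long diagonals. Its role as an obstruction to cycles through four edges appears in Aldred et al. [1]. A cycle through all four diagonals would use alternate edges of the rim. Both choices give two 4-cycles, so there is no such cycle.

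Give the diagonals weight one and the rim edges weight $1/2$. A cut contains either at least four rim edges, or two rim edges and a diagonal. Thus (1)–(3) hold.

To *attach a copy* at a diagonal $uv$, take a new Wagner graph with a diagonal $u'v'$. Delete $uv$ and $u'v'$, and add $uu'$ and $vv'$ with weight one. The inserted network has $u$–$v$ cuts of weight at least one. Every nonempty set of new vertices has a cut of weight at least two. Hence (1)–(3) are preserved.

Start with one copy. In each of $j\ge1$ rounds, attach a copy at every remaining diagonal. The result is a cubic graph with $\Theta(3^j)$ vertices. Its weight vector is the average of two 2-factors, each consisting of all edges of weight one and alternate edges of every rim. By Lemma 6.1, the graph is S-Hamiltonian.

The copies form a tree of depth $j$, in which adjacent copies are separated by a 2-edge cut. A cycle induces a cycle of the Wagner graph in each copy that it visits, with excursions into adjacent copies represented by diagonals. So from any copy it enters at most three adjacent copies. Consequently it visits $O(2^j)=O(n^{\log_32})$ vertices. Moreover, no cycle contains a vertex from each of the four copies adjacent to the first. $\square$

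## 7. Concluding remarks

Adding Chvátal combs with three teeth to the subtour relaxation raises the cycle length guaranteed by feasibility from at most logarithmic to polynomial. It is enough to exclude those points that violate such a comb by almost the maximum possible amount.

The degree bound in our proof is large and the resulting exponent is very small. We have not tried to compute either. The best exponent for S-Hamiltonian graphs lies in $(0,\log_32]$, and it would be interesting to determine it, along with the least $D$ in Theorem 1.2 for $\varepsilon=1$.

Finally, one can ask how far stronger relaxations can go. For every $\theta>0$, is there a class of valid inequalities, separable in polynomial time, whose feasibility forces a cycle of length $\Omega(n^{1-\theta})$?
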